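# How Accurately Outstar Avalanches Learn, Remember, and Reproduce Space-time Patterns

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper studies how well Grossberg's outstar networks learn a pattern that changes in time. Theorem 1 of [1] shows that one source vertex learns one constant pattern. Section 9 of [1] proposes that a chain of sources, called an avalanche, learns a changing pattern up to some smoothing, but does not estimate the smoothing. When the sources share a border, each of them learns partly from what the others play back, so errors can accumulate from trial to trial.

We extend the theorem to any finite number of sources and to changing patterns, and we find the size of the accumulated error. Let the pattern have a concave modulus of continuity $\omega$, and let each source sample within distance $w$ of its own frame. The results are these.

a) Under any practice schedule satisfying the persistence and local flow conditions of Section 4, the limiting memory error is at most
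$$\omega\big((\tau_0+(2-\sigma)w)/\sigma\big).$$
Here $\sigma$ is the share of the stimulus trace supplied directly by the input, and $\tau_0$ is the mean age of the trace. The constant is best possible. The case of one source and a constant pattern gives Theorem 1 of [1].

b) Avalanches with periodic sampling signals obey a finer law. If the feedback gain is $1-\varepsilon<1$ and the trace decays with time constant $\tau$, then sustained practice of a periodic pattern leaves an error of order at most $\omega(\ell)$, where
$$\ell=\frac{\tau+q_*w}{\varepsilon}+\frac{w}{\sqrt\varepsilon}.$$
For passive memory decay, $q_*$ is the decay per trial, cut off at 1. For decay gated by the sampling signal, $q_*=0$. The constant depends only on bounds for the peak-to-mean ratio of the signals, the decay per trial, and the range of input intensity during practice. It does not depend on the number, positions, or overlaps of the sources.

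c) In these avalanches the bound survives recall trials, up to a logarithm of the factor by which the response has weakened.

d) The order $\omega(\ell)$ is exact for evenly spaced triangular signals, with small $\varepsilon$, decay per trial at most 1, and a long enough period. For passive decay we also require dense spacing. Thus none of the three terms of $\ell$ can be removed.

e) A single source creates at most two turning points beyond those of the pattern it practices.

Property b) is the main result. When $q_*$ is small, it shows that the errors due to overlapping samples accumulate like $1/\sqrt\varepsilon$, although a signal makes about $1/\varepsilon$ circuits of the feedback loop.

## 2. Network equations

Let sources $j=1,\dots,m$ send edges to a common border $i=1,\dots,n$. The stimulus traces $x_i$ and associational strengths $z_{ji}$ obey
$$\dot x_i=-a(t)x_i+\sum_j b_j(t)z_{ji}+\theta_i(t)I(t),\qquad \dot z_{ji}=-c_j(t)z_{ji}+d_j(t)x_i. \tag{1}$$
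We impose the following constraints.

(I) *Coefficients.* The functions $a,b_j,c_j,d_j$ are nonnegative and piecewise continuous.

(II) *Initial data.* These are nonnegative, and the totals $x=\sum_i x_i$ and $z_j=\sum_i z_{ji}$ are positive at $t=0$.

(III) *Inputs.* The intensity $I$ is nonnegative and piecewise continuous. The pattern $\theta(t)$ is a probability distribution that depends continuously on $t$.

The totals obey (1) with $\theta_i$ replaced by 1, so they stay positive. As in Lemma 1 of [1], the probabilities $X_i=x_i/x$ and $y_{ji}=z_{ji}/z_j$ satisfy
$$\dot X_i=\sum_jA_j(y_{ji}-X_i)+B(\theta_i-X_i),\qquad \dot y_{ji}=C_j(X_i-y_{ji}), \tag{2}$$
where $A_j=b_jz_j/x$, $B=I/x$ and $C_j=d_jx/z_j$. Put $A=\sum_jA_j$.

Both (1) and (2) are linear systems with nonnegative off-diagonal coefficients. Larger initial data and inputs therefore give larger solutions. We call this fact *comparison*.

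An *avalanche* is a system (1) with
$$a=1/\tau,\qquad b_j=\beta s_j,\qquad d_j=vs_j,\qquad c_j=\begin{cases}u&\text{in type }(\ast),\\ us_j&\text{in type }(\ast\ast).\end{cases}$$
Here $\tau,\beta,u,v$ are positive constants and $s_j(t)$ is the signal arriving from source $j$. Time lags and thresholds are absorbed into $s_j$. These systems include the Type A avalanches of [1], with either of the decay laws studied there.

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$.

## 3. Earlier results and methods

Avalanches were studied in [2] and [1]. Grossberg extended the learning theorem to any number of sampling cells and to very general coefficients in [3]–[5]. Those convergence theorems concern one fixed spatial pattern, and we claim nothing new for that case. Our local flow condition is taken from this work. The observation that a changing pattern is stored as a weighted average is also his (see [6]). To our knowledge, the width of this average has not been determined when the sources feed back into one another. Recent work on Hebbian sequences, such as [7], treats the tempo of recall in different networks.

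Several of our tools are borrowed. The counting of sign changes comes from total positivity [8], [9]. The exponential weight in Lemma 6 is that of Combes and Thomas [10], and the square root in $\ell$ is analogous to the Carne–Varopoulos bound for reversible Markov chains [11].

A direct use of the weighted estimate would lose a factor $\log(1/\varepsilon)$, since the learned quantities are pointwise ratios whose denominators may be small. We remove this loss by an iteration of De Giorgi's type [12], in the spirit of energy proofs of local vanishing [13]. Cutoffs adapted to the solution are used in a similar way by Bella and Schäffner [14].

## 4. Space-time patterns under general practice schedules

Let $(\Omega,\rho)$ be a bounded metric space of *frames*, and let frame $p$ carry the spatial pattern $\Theta(p)$. A *schedule* is a path $\varphi$ in $\Omega$ with $\rho(\varphi(t),\varphi(r))\le|t-r|$. We suppose that, for some modulus $\omega$,
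$$\theta(t)=\Theta(\varphi(t)),\qquad |\Theta_i(p)-\Theta_i(p')|\le\omega(\rho(p,p')).$$
For example, $\Omega$ may consist of several loops joined at a resting point. Each loop then carries one space-time pattern, and the loops may be practiced in any order.

Since $\dot x/x=-a+A+B$, we can define
$$k(t,r)=\frac{x(r)}{x(t)}\exp\Big(-\int_r^ta\Big)=\exp\Big(-\int_r^t(A+B)\Big).$$
Let $\mathcal A$ be an unbounded set of times containing every $t$ at which some $d_j(t)>0$.

For a finite list of numbers, $S$ denotes the number of sign changes, with zeros ignored. For a function on an interval, $S$ is the supremum over increasing finite lists of times. Numbers written before the function are prefixed to these lists.

**THEOREM 1.** *Suppose that*

a) *each source has a frame $p_j$ such that $\rho(\varphi(t),p_j)\le w$ whenever $b_j(t)+d_j(t)>0$;*

b) *as $t\to\infty$ in $\mathcal A$,*
$$\sigma=\liminf\int_0^tk(t,r)B(r)\,dr>0,\qquad \tau_0=\limsup\int_0^tk(t,r)\,dr<\infty;$$

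c) *(local flow) for each $j$, either $\int_0^\infty C_j=\infty$, in which case $j$ is called practiced, or $\int_0^\infty A_j<\infty$.*

*Put $D=(\tau_0+2(1-\sigma)w)/\sigma$. Then*

A) *for every $i$ and every practiced $j$,*
$$\limsup_{t\to\infty,\ t\in\mathcal A}|X_i(t)-\theta_i(t)|\le\omega(D),\qquad \limsup_{t\to\infty}|y_{ji}(t)-\Theta_i(p_j)|\le\omega(D+w).$$

*The following statements hold even without* a)–c).

B) *Let $I=0$ for $t\ge T$. For $t\ge T$, the largest of $X_i,y_{1i},\dots,y_{mi}$ does not increase and the smallest does not decrease. If $m=1$, then $X_i$ and $y_{1i}$ move monotonically toward each other, have limits, and are constant while $b_1=d_1=0$.*

C) *Let $m=1$, let $\theta_i$ be piecewise continuously differentiable, and put $f=X_i-y_{1i}$ and $h=\theta_i-X_i$. On every interval $[0,T]$,*
$$S(\dot y_{1i})\le S(f)\le S(f(0),h(0),\dot\theta_i)\le S(\dot\theta_i)+2.$$
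*If $\theta_i$ is constant, then also $S(h)\le S(f(0),h(0))$, and $f(0)h(0)>0$ implies $fh>0$ at all times.*

The first step is to estimate the mean distance from a frame to the frames that are mixed with it. Fix $\lambda\ge0$. For $p\in\Omega$, let $(U^p,U_j^p)$ solve (2) with all initial values 1 and with $\theta_i(t)$ replaced by $\lambda\rho(\varphi(t),p)$. Put $E(t)=U^{\varphi(t)}(t)$ and $E_j(t)=U_j^{p_j}(t)$.

**LEMMA 1.** *We have $\limsup_{t\in\mathcal A}E(t)\le\lambda D$, and $\limsup E_j(t)\le\lambda(D+w)$ for practiced $j$.*

*Proof:* By comparison, all these functions are uniformly bounded, and changing $p$ to $p'$ changes them by at most $\lambda\rho(p,p')$. Let $\bar E=\limsup_{t\in\mathcal A}E(t)$.

We have $\dot E_j=C_j(U^{p_j}-E_j)$, and $U^{p_j}\le E+\lambda w$ whenever $C_j>0$. Hence
$$\limsup E_j\le\bar E+\lambda w\quad\text{for practiced }j. \tag{3}$$
Integrating the first equation of (2) gives
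$$U^p(t)=k(t,0)+\int_0^tk(t,r)\Big[\lambda B(r)\rho(\varphi(r),p)+\sum_jA_j(r)U_j^p(r)\Big]dr.$$
Take $p=\varphi(t)$. Then $\rho(\varphi(r),p)\le t-r$, and $U_j^p(r)\le E_j(r)+\lambda(w+t-r)$ if $A_j(r)>0$. Since $\partial_rk=(A+B)k$, integration by parts gives
$$\int_0^t(t-r)(A+B)k\,dr\le\int_0^tk\,dr.$$
Thus
$$E(t)\le k(t,0)+\lambda\int_0^tk\,dr+\sum_j\int_0^tkA_j(E_j+\lambda w)\,dr. \tag{4}$$

For fixed $T$ we have $(t-T)k(t,T)\le\int_0^tk\,dr$, so $k(t,T)\to0$ as $t\to\infty$ in $\mathcal A$. Since $\int_0^TkA\,dr\le k(t,T)$, the times $r\le T$ contribute nothing to the last sum in the limit. By c), the contribution of the unpracticed sources from $r\ge T$ is arbitrarily small when $T$ is large. Finally, $\int_0^tkA\,dr\le1-\int_0^tkB\,dr$.

Now (3) and (4) give
$$\bar E\le\lambda\tau_0+(1-\sigma)(\bar E+2\lambda w).$$
This says that $\bar E\le\lambda D$, and (3) gives the second claim. ∎

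Let $\lambda_0+\lambda r$ be an affine majorant of $\omega(r)$ on $[0,\infty)$, so that $\lambda_0,\lambda\ge0$. By comparison,
$$|X_i-\Theta_i(p)|\le\lambda_0+U^p,\qquad |y_{ji}-\Theta_i(p)|\le\lambda_0+U_j^p.$$
A modulus is the infimum of its affine majorants, so Lemma 1 proves (A).

The first claim of (B) follows by comparison with constants. If $m=1$ and $I=0$, then $\dot f=-(A_1+C_1)f$. So $f$ keeps its sign, and (2) gives the other claims.

**LEMMA 2.** *Statement* (C) *holds.*

*Proof:* By (2), $\dot y_{1i}=C_1f$ and
$$\dot f=-(A_1+C_1)f+Bh,\qquad \dot h=A_1f-Bh+\dot\theta_i.$$
Positive integrating factors turn these equations into $\dot F=\tilde BH$ and $\dot H=\tilde AF+\phi$. Here $\tilde A,\tilde B\ge0$, and $F,H,\phi$ have the signs of $f,h,\dot\theta_i$.

Divide $[0,T]$ into $N$ equal intervals. Let $\tilde A_l,\tilde B_l,\phi_l$ be the integrals of $\tilde A,\tilde B,\phi$ over the $l$th one. The Euler scheme
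$$F_{l+1}=F_l+\tilde B_lH_l,\qquad H_{l+1}=(H_l+\tilde A_lF_{l+1})+\phi_l$$
converges uniformly as $N\to\infty$. Consider the list
$$(F_0,\dots,F_l,H_l,\phi_l,\dots,\phi_{N-1}).$$
One passes from $l$ to $l+1$ by inserting nonnegative combinations of adjacent entries between those entries, and by deleting entries. Neither operation increases $S$. Hence $S(F_0,\dots,F_N)\le S(f(0),h(0),\dot\theta_i)$.

Any finite strict alternation of $F$ appears in the scheme for large $N$. This proves the bound on $S(f)$. If $\phi=0$, the roles of $F$ and $H$ can be exchanged, and the equations show that a common strict sign persists. ∎

This completes the proof of Theorem 1.

*Remark.* To recover Theorem 1 of [1], take $m=1$, $\Omega$ a point, $\omega=0$ and $\mathcal A=[0,\infty)$. Under the hypotheses of that theorem, $x$ and $z_1$ lie between positive constants and $\int_0^\infty d_1=\infty$ ([1], Lemma 4 and (45)). This gives c). Condition (29) of [1] gives $\sigma>0$. It also bounds $\int B$ from below on all intervals of a fixed length, so $\tau_0<\infty$. Now (A) gives the limit as practice is prolonged, (B) describes the truncated systems, and (C) gives the statement on oscillations.

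## 5. Periodic avalanches of type $(\ast)$ and $(\ast\ast)$

Let the signals $s_j$ of an avalanche be continuous, not identically zero, and periodic with period $P$. In [1] this occurs when the control vertex is on a periodic orbit. One period, or *trial*, may contain any number of patterns and rests.

We regard periodic functions as functions on $\mathbb T=\mathbb R/P\mathbb Z$, and write $|t-r|$ for distance on $\mathbb T$. Unmarked integrals are over $\mathbb T$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mathbb T)$. Suppose that $0<4w<P$ and that
$$s_j=0\text{ outside }W_j=\{t:|t-p_j|\le w\},\qquad 2w\max s_j\le\kappa\int s_j,\qquad q_j:=\int c_j\le q. \tag{5}$$
The signals may otherwise have different shapes, sizes and positions. Put $K=\kappa^2e^q\ge1$. The constants $K_1,K_2,\dots$, and those implied by $\lesssim$, depend only on $K$.

For periodic $f$, let $Z_jf$ be the periodic solution of $\dot z=-c_jz+d_jf$. The operator $Qf=\tau\sum_jb_jZ_jf$ describes one circuit from the border through the memories and back. Its kernel is
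$$Q(t,r)=\sum_j\frac{\tau\beta v}{1-e^{-q_j}}\,s_j(t)s_j(r)\exp\Big(-\int_r^tc_j\Big),\qquad t-P<r\le t. \tag{6}$$
Define the *gain* $g$ and the number $q_*$ by
$$g=\sup_{\|f\|=1,\ f\text{ real}}\langle Qf,f\rangle,\qquad q_*=\min(q,1)\qquad\text{in type }(\ast),$$
$$g=\max_t\ \frac{\tau\beta v}{u}\sum_js_j(t),\qquad q_*=0\qquad\text{in type }(\ast\ast).$$
We assume that $\varepsilon=1-g>0$, and set
$$\ell=\frac{\tau+q_*w}{\varepsilon}+\frac w{\sqrt\varepsilon}.$$

Fix $I_*>0$. Let $\bar x,\bar z_j$ be the periodic totals produced by the constant intensity $I_*$. They exist by Lemma 4 below.

**THEOREM 2.** *Consider a periodic avalanche satisfying* (5) *and $g<1$. Let $\theta$ have period $P$, with $|\theta_i(t)-\theta_i(r)|\le\omega(|t-r|)$ for a modulus $\omega$. Let $0\le I\le I_*$, where $I$ need not be periodic. There is a constant $K_1$, depending only on $K$, for which the function*
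$$\mathcal E(\delta)=2\,\omega\big(K_1\ell\log(e/\delta)\big),\qquad 0<\delta\le1,$$
*has the following properties.*

A) *There are $M,\nu>0$, depending only on the network, its initial data and $I_*$, such that for all $t\ge0$ and all $\delta$,*
$$|X_i(t)-\theta_i(t)|\le\mathcal E(\delta)+M\delta^{-1}e^{-\nu t}\qquad\text{if }x(t)\ge\delta\bar x(t),$$
$$|y_{ji}(t)-\theta_i(p_j)|\le\mathcal E(\delta)+M\delta^{-1}e^{-\nu t}\qquad\text{if }z_j(t)\ge\delta\bar z_j(t).$$

B) *(Learning.) Suppose that $I\ge\delta I_*$ on $[t-\tau,t]$ whenever $t\ge\tau$ and some $s_j(t)>0$. Put $\delta'=\delta/(7K)$. Then for all $i$ and $j$,*
$$\limsup_{t\to\infty}|y_{ji}(t)-\theta_i(p_j)|\le\mathcal E(\delta').$$

C) *(Recall.) Let the input of* (B) *be switched off at a sufficiently large time $T$. For $N\ge1$ and $T\le t\le T+NP$, the error bounds of* (A) *hold with $\tfrac13\delta'e^{-(N+1)q}$ in place of $\delta$, where $N$ is an integer. They hold for every $y_{ji}$ at all these times, and for every $X_i$ at those times when $\bar x(t)\ge2\tau I_*$.*

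The last condition says that learned signals supply at least half of the practiced response. The proof begins with the properties of $Q$.

**LEMMA 3.** *In both types, $\langle Qf,f\rangle\le g\|f\|^2$ for real $f$. The kernel vanishes for $|t-r|>2w$, and*
$$0\le Q(t,r)\le K/w,\qquad |Q(t,r)-Q(r,t)|\le\min(q,1)K/w.$$

*Proof:* In type $(\ast\ast)$, put $g_j=\tau\beta vs_j/u$ and $Y_j=(u/v)Z_jf$. Then $Qf=\sum_jg_jY_j$ and $\dot Y_j=us_j(f-Y_j)$. Periodicity of $Y_j$ and $|Y_j|^2$ gives, even for complex $f$,
$$\int g_j(f-Y_j)=0,\qquad \operatorname{Re}\int g_j(f-Y_j)\overline f=\int g_j|f-Y_j|^2. \tag{7}$$
Since $\sum_jg_j\le g$, the first claim follows. In type $(\ast)$ it is the definition of $g$.

The support and sign of the kernel are clear from (6). Fix $t$, and let $f$ be the indicator of $[t-2w,t+2w]$. This arc contains each $W_j$ that contains $t$. By (5) and (6),
$$4w\ge\langle Qf,f\rangle\ge e^{-q}\sum_{j:\,t\in W_j}\frac{\tau\beta v}{1-e^{-q_j}}\Big(\int s_j\Big)^2\ge\frac{4w^2}{K}\,Q(t,r).$$
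Finally, (6) shows that $Q(t,r)\ge e^{-q}Q(r,t)$, and $1-e^{-q}\le\min(q,1)$. ∎

**LEMMA 4.** *Without input, all solutions of* (1) *decay exponentially. For each bounded measurable periodic $f$, the equation*
$$\tau\dot h+h-Qh=f \tag{8}$$
*has a unique periodic solution $h=Gf$. The operator $G$ has a nonnegative kernel, and for $f\ge0$,*
$$Gf(t)\ge Jf(t):=\tau^{-1}\int_{-\infty}^te^{-(t-r)/\tau}f(r)\,dr.$$
*In particular, $G1\ge1$.*

*Proof:* Fix $i$. The period map of the homogeneous system is an invertible nonnegative matrix. Its spectral radius $e^{\gamma P}$ has a nonnegative eigenvector.

Suppose that $\gamma\ge0$, and multiply the corresponding solution by $e^{-\gamma t}$. We obtain nonnegative periodic functions $h,z_j$, not all zero, with
$$\tau\dot h+h\le\tau\sum_jb_jz_j,\qquad \dot z_j\le-c_jz_j+d_jh.$$
Thus $z_j\le Z_jh$ and $\tau\dot h+h\le Qh$. Multiplying by $h$ and integrating gives $\|h\|^2\le g\|h\|^2$. So $h$ and all $z_j$ vanish, a contradiction.

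Hence $\gamma<0$. The system with input $f/\tau$ therefore has a unique periodic solution, which attracts all others. Its periodic solutions are exactly the families $(h,Z_jh)$ with $h$ solving (8). Variation of constants shows that the kernel of $G$ is nonnegative, and (8) gives $h=Jf+JQh$. ∎

The next lemma uses the fact that the same signal $s_j$ governs both learning and playback.

**LEMMA 5.** *Let $V,\chi\ge0$ be Lipschitz functions on $\mathbb T$, and let $\Delta(t)$ be the oscillation of $\chi$ on $[t-2w,t+2w]$. Then*
$$\varepsilon\int\chi^2V^2\le\int\chi^2V(\tau\dot V+V-QV)+\int V^2\big(3K\Delta^2+3Kq_*\chi\Delta+\tau\chi|\dot\chi|\big).$$

*Proof:* Since $\int\chi^2V\dot V=-\int V^2\chi\dot\chi$, it suffices to show that
$$\langle QV,\chi^2V\rangle\le g\int\chi^2V^2+3K\int V^2(\Delta^2+q_*\chi\Delta). \tag{9}$$

In type $(\ast)$, the difference $\langle QV,\chi^2V\rangle-\langle Q(\chi V),\chi V\rangle$ equals
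$$\iint V(t)V(r)\Big[\tfrac12Q(t,r)(\chi(t)-\chi(r))^2+\tfrac14\big(Q(t,r)-Q(r,t)\big)\big(\chi(t)^2-\chi(r)^2\big)\Big]dr\,dt.$$
Bound the bracket by Lemma 3. The resulting bound is symmetric in $t$ and $r$, so $V(t)V(r)$ may be replaced by $V(t)^2$ in an upper estimate. The difference is therefore at most
$$\int V^2\big[2K\Delta^2+Kq_*\Delta(2\chi+\Delta)\big].$$
This proves (9) in type $(\ast)$.

In type $(\ast\ast)$, use (7) with $f=V$, and let $\chi_j$ be the maximum of $\chi$ on $W_j$. Then
$$\int g_j(Y_j-V)V\chi^2=\int g_j\Big[-(Y_j-V)^2\chi_j^2+(Y_j-V)V(\chi^2-\chi_j^2)\Big].$$
On $W_j$ we have $|\chi^2-\chi_j^2|\le2\chi_j\Delta$, so the bracket is at most $V^2\Delta^2$. Summing over $j$ gives (9) with $q_*=0$. ∎

We can now show that distant frames supply only a small fraction of the response at any given time.

**LEMMA 6.** *Put $\lambda=1/(40K\ell)$. Let $f$ be the indicator of $\{r\in\mathbb T:|r-t_0|\ge L\}$, where $L\ge0$. Then*
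$$Gf(t_0)\le K_2e^{-\lambda L}\,G1(t_0).$$

*Proof:* Take $t_0=0$ and put $h=Gf$. If $L\le4\ell$, the claim follows from $h\le G1$. If $L>P/2$, then $f=0$. So let $4\ell<L\le P/2$.

*Step 1. A mean estimate.* Apply Lemma 5 to $V=h$ and $\chi=e^{-\lambda|t|}$. Here $\Delta\le5\lambda w\chi$ and $|\dot\chi|\le\lambda\chi$. Since $w^2\le\varepsilon\ell^2$ and $\tau+q_*w\le\varepsilon\ell$,
$$75K\lambda^2w^2+15K\lambda(\tau+q_*w)\le\varepsilon/2.$$
Hence $\|\chi h\|\le2\varepsilon^{-1}\|\chi f\|\le2\varepsilon^{-1}\lambda^{-1/2}e^{-\lambda L}$.

Let $R_*$ be the first of the radii $4w,16w,64w,\dots$ that is at least $\ell$. Then $R_*\le4\ell$, and the Schwarz inequality gives
$$\frac1{R_*}\int_{-R_*}^{R_*}h\lesssim\varepsilon^{-1}e^{-\lambda L}. \tag{10}$$

*Step 2. Truncation.* For $\eta>0$, let $V=[h-\eta G1]^+$. Since $f=0$ on $[-R_*,R_*]$ and $Q$ is positive,
$$\tau\dot V+V-QV\le-\eta\quad\text{a.e. on }\{V>0\}\cap[-R_*,R_*]. \tag{11}$$
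Also $\dot V=0$ almost everywhere on $\{V=0\}$. Thus $\tau\dot V+V\le QV$ almost everywhere on $[-R_*,R_*]$.

If $|t|+3w\le R_*$, it follows that $V(t)\le V(r)+\sup_{[t-w,t]}QV$ for each $r\in[t-w,t]$. Averaging over $r$ and using Lemma 3, we obtain
$$V(t)\le\frac{2K}w\int_{t-3w}^{t+3w}V. \tag{12}$$

*Step 3. Passing from radius $4R$ to radius $R$.* Put
$$\mathcal M(R)=\frac1R\int_{-R}^RV,\qquad \psi(R)=\frac{w^2}{R^2}+\frac{\tau+q_*w}R.$$
Let $R$ be one of the above radii, with $4R\le R_*$. Divide $[R,2R]$ into $R/w$ blocks of length $w$. Their $5w$-neighborhoods lie in $[-4R,4R]$ and cover almost every point at most 11 times. So for at least half of the blocks, the integral of $V$ over the neighborhood is at most $88w\mathcal M(4R)$. Call these blocks *good*, and do the same in $[-2R,-R]$. By (12),
$$V\le176K\mathcal M(4R)\quad\text{within distance }2w\text{ of a good block}.$$

Let $\chi=1$ on $[-R,R]$ and $\chi=0$ outside $[-2R,2R]$. On each side, let $\chi$ descend with a common slope across the good blocks and be constant on the other blocks. Then $|\dot\chi|\le2/R$ and $\Delta\le8w/R$. Both vanish except within $2w$ of a good block. Lemma 5 and (11) now give
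$$\eta R\,\mathcal M(R)\le\eta\int\chi^2V\lesssim R\,\psi(R)\,\mathcal M(4R)^2.$$
Since $\psi(R)\le16\psi(4R)$, the quantity $\mu(R)=\psi(R)\mathcal M(R)/\eta$ satisfies
$$\mu(R)\le K_3\,\mu(4R)^2,\qquad K_3\ge1. \tag{13}$$

*Step 4. Iteration.* We have $\psi(R_*)\le2\varepsilon$ and $V\le h$. Thus (10) gives $\mu(R_*)\le K_4e^{-\lambda L}/\eta$, and the factors $\varepsilon$ have cancelled.

Choose $\eta=K_3K_4e^{-\lambda L}$. By (13), $\mu(R)\le1/K_3$ at every radius down to $4w$. Since $\psi(4w)\ge1/16$, we get $\mathcal M(4w)\le16\eta$. Then (12) gives $V(0)\le128K\eta$. As $G1\ge1$,
$$h(0)\le\eta\,G1(0)+V(0)\le129K\eta\,G1(0).\qquad∎$$

*Proof of Theorem 2:* Rescale the variables so that $\tau I_*=1$. Then $\bar x=G1$ and $\bar z_j=Z_j\bar x$.

(A) Fix $p\in\mathbb T$ and $L\ge\ell$, and put $f_p(r)=[|r-p|-L]^+$. If $|t-p|\le w$, then
$$f_p(r)\le\int_{L-w}^\infty\mathbf 1\{|r-t|\ge s\}\,ds.$$
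Lemma 6 and the bound $1/\lambda\le40KL$ give
$$L^{-1}Gf_p(t)\le K_5e^{-\lambda L}\,\bar x(t)\qquad\text{for }|t-p|\le w. \tag{14}$$
The positive operator $Z_j$ uses only values on $W_j$. Hence, at all times,
$$L^{-1}Z_jGf_{p_j}\le K_5e^{-\lambda L}\,\bar z_j. \tag{15}$$

The differences $x_i-\theta_i(p)x$ and $z_{ji}-\theta_i(p)z_j$ solve (1) with input $(\theta_i-\theta_i(p))I$. By concavity of $\omega$,
$$|\theta_i-\theta_i(p)|\,I\le\omega(L)\big(I+f_p/(\tau L)\big).$$
Let $x^0,z_j^0$ solve the homogeneous system with initial data $x(0),z_j(0)$. Comparison gives
$$|x_i-\theta_i(p)x|\le\omega(L)\big(x+L^{-1}Gf_p\big)+x^0,$$
$$|z_{ji}-\theta_i(p)z_j|\le\omega(L)\big(z_j+L^{-1}Z_jGf_p\big)+z_j^0.$$

Take $L=K_1\ell\log(e/\delta)$ with $K_1=40K\max(1,\log K_5)$, so that $K_5e^{-\lambda L}\le\delta$. Use $p=t$ in the first inequality and $p=p_j$ in the second, and divide by the totals. Then (14), (15) and Lemma 4 prove (A).

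(B) Let $\mathcal A$ be the periodic set on which some $s_j$ is positive. Let $f_0$ be the indicator of $\bigcup_{t\in\mathcal A}[t-\tau,t]$. By Lemma 3, $Q1\le4Kf_0$. By (8),
$$G1=1+GQ1\le1+4K\,Gf_0.$$
On $\mathcal A$ we have $Gf_0\ge Jf_0\ge1-e^{-1}>\tfrac12$. So $G1\le6K\,Gf_0$ there, and therefore $\bar z_j\le6K\,Z_jGf_0$ everywhere.

Comparison and Lemma 4 give $z_j\ge\delta Z_jGf_0-o(1)$. Since $\bar z_j$ has a positive minimum, there is a time $T_0$ after which $z_j\ge\delta'\bar z_j$ for all $j$. Now apply (A).

(C) Over one period a strength falls by at most a factor $e^q$. In particular, $\max\bar z_j\le e^q\min\bar z_j$. If $T\ge T_0$, we obtain
$$z_j(t)\ge\delta'e^{-(N+1)q}\,\bar z_j(t),\qquad T_0\le t\le T+NP.$$
Integrating the equations for $x$ and $\bar x$ from $T_0$ then gives
$$x(t)\ge\delta'e^{-(N+1)q}\Big[\bar x(t)-1-e^{-(t-T_0)/\tau}(\bar x(T_0)-1)\Big].$$
For $t\ge T$ and $T$ large, the last term in the bracket is at most $\frac13$ in size. If also $\bar x(t)\ge2$, the bracket is at least $\bar x(t)/3$. Applying (A) completes the proof. ∎

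## 6. The bounds are attained

Call a periodic avalanche *regular* if $P/w$ is an integer and, for some integer $N\ge1$,
$$s_j(t)=[1-|t-p_j|/w]^+,\qquad p_j=jw/N,\qquad j=1,\dots,NP/w.$$
Then $\sum_js_j\equiv N$ and $\kappa=2$. All the $q_j$ have a common value, which we take as $q$.

**THEOREM 3.**

A) *Let $w,\tau_0>0$ and $0<\sigma<1$ be given. The bound $\omega(D+w)$ of Theorem 1 cannot be multiplied by any constant less than 1, even for linear moduli.*

B) *There are absolute constants $\varepsilon_0,c_0>0$ with the following property. Consider a regular avalanche with $0<\varepsilon\le\varepsilon_0$, $q\le1$, $P\ge2\pi\ell$, $n=2$, and constant $I>0$. In type $(\ast\ast)$, let $N$ be arbitrary. In type $(\ast)$, let $N$ be sufficiently large in terms of $\tau,w,q,\varepsilon,P$. Then for every modulus with $\omega(\ell)\le1$, some pattern with period $P$ and modulus $\omega$ satisfies*
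$$\max_j\ \limsup_{t\to\infty}|y_{j1}(t)-\theta_1(p_j)|\ge c_0\,\omega(\ell).$$

In the setting of (B), Theorem 2(B) and concavity give an upper bound that is an absolute multiple of $\omega(\ell)$. The worst-case error therefore has exactly this order.

*Proof:* In this proof $i=\sqrt{-1}$. Let $f(t)=e^{i\lambda t}$, where $\lambda$ is a positive multiple of $2\pi/P$. We use the patterns
$$\theta_1=\tfrac12+\operatorname{Re}(\zeta f),\qquad\theta_2=1-\theta_1,\qquad|\zeta|\le\tfrac12.$$
Let $X=Gf/G1$ and $y_j=Z_jGf/Z_jG1$, and put
$$\eta=\max_t|X(t)-f(t)|,\qquad \eta'=\max_{j,t}|y_j(t)-f(p_j)|.$$
On the periodic orbit for constant $I$, we have $y_{j1}-\theta_1(p_j)=\operatorname{Re}\big(\zeta(y_j-f(p_j))\big)$. A suitable argument of $\zeta$ therefore makes the limiting error equal to $|\zeta|\eta'$.

(A) Take $\Omega=\mathbb T$, $\varphi(t)=t$ and $\mathcal A=[0,\infty)$. Let $\xi=P/m\le w$, $p_j=j\xi$ and $H(t)=[1-|t|/\xi]^+$. Choose
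$$a=\frac1{\tau_0},\quad I=\frac\sigma{\tau_0},\quad b_j=\frac{1-\sigma}{\tau_0}H(t-p_j-w+\xi),\quad c_j=d_j=H(t-p_j+w-\xi).$$
The totals $x\equiv z_j\equiv1$ solve the equations, and a)–c) hold with the prescribed constants.

Define $Z_j,Q,G$ as before, with $\tau=\tau_0$. In the supremum norm, $Q$ has norm $1-\sigma$. So $G=\sum_{l\ge0}(JQ)^lJ$ exists, is positive, and has norm at most $1/\sigma$. Start the network on its periodic orbit.

The function $Z_jf$ is an average of values of $f$ on $[p_j-w,p_j-w+2\xi]$. Hence
$$Z_jf=f(p_j-w)+O(\lambda\xi),\qquad Qf=(1-\sigma)e^{-2i\lambda w}f+O(\lambda\xi).$$
It follows from (8) that
$$\frac{y_j}{f(p_j)}=\frac{\sigma e^{-i\lambda w}}{1+i\lambda\tau_0-(1-\sigma)e^{-2i\lambda w}}+O(\lambda\xi)=1-i\lambda(D+w)+O(\lambda^2+\lambda\xi).$$
The pattern has modulus $\omega(r)=|\zeta|\lambda r$. Letting $\lambda=2\pi/P$ and $\xi$ tend to zero proves (A).

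(B) Choose $\lambda$ with $\frac12\le\lambda\ell\le1$, and take $|\zeta|=\omega(\ell)/2$. By concavity the pattern has modulus $\omega$. By Lemma 4 every solution approaches the periodic orbit, so it suffices to show that $\eta'\gtrsim1$. All implied constants are now absolute.

Normalize $\tau I=\varepsilon$, so that $x=\varepsilon G1$. For small $\varepsilon_0$ we have $g\ge\frac12$ and $P\ge8w$. Note also that $\lambda w\le\sqrt\varepsilon$ and $\lambda\tau\le\varepsilon$.

On the periodic orbit,
$$X(t)=\int_{-\infty}^tk(t,r)\Big(Bf+\sum_jA_jy_j\Big)dr.$$
If $\max x\le2\min x$, then $\int_{-\infty}^tk\,dr\le2\tau$. Estimating as in Lemma 1 gives
$$\eta\le\eta'+\lambda w+2\lambda\tau\le\eta'+\sqrt\varepsilon+2\varepsilon.$$
It thus suffices to prove that $\max x\le2\min x$ and $\eta\gtrsim1$.

*Type $(\ast\ast)$.* Here $\sum_jg_j\equiv g$ and $Q1=g$. Thus $x\equiv1$, $|X|\le1$, and
$$\tau\dot X+(gX-QX)=\varepsilon(f-X). \tag{16}$$
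We may suppose that $\eta\le\frac12$. Normalize the inner product so that $\|f\|=1$. Then $|\langle X,f\rangle|\ge\frac12$.

By (7), the kernel $Q$ integrates to $g$ in each variable. With $Y_j=(u/v)Z_jX$, we therefore have
$$\mathcal D:=\operatorname{Re}\langle gX-QX,X\rangle=\frac1P\sum_j\int g_j|X-Y_j|^2=\frac1{2P}\iint Q(t,r)|X(t)-X(r)|^2\,dr\,dt.$$
Pairing (16) with $X$ gives $\mathcal D\le\varepsilon\eta$.

At least $N$ of the points $p_j$ lie within $w/2$ of any $t$. So $\sum_js_j(t)s_j(r)\ge N/8$ when $|t-r|\le w/4$. Since $\tau\beta v=gq/(Nw)$, formula (6) gives $Q(t,r)\ge1/(32w)$ there. Also
$$\|X(\cdot+s)-X\|\ge|e^{i\lambda s}-1|\,|\langle X,f\rangle|.$$
Consequently $\lambda^2w^2\lesssim\mathcal D\le\varepsilon\eta$.

By the first identity in (7),
$$|\langle gX-QX,f\rangle|=\Big|\frac1P\sum_j\int g_j(X-Y_j)\,\overline{(f-f(p_j))}\Big|\le\lambda w\sqrt{\mathcal D}\le\varepsilon\sqrt\eta.$$
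Pairing (16) with $f$ now gives $\lambda\tau/2\le\varepsilon\eta+\varepsilon\sqrt\eta$. Combining the two estimates,
$$\tfrac12\le\lambda\ell=\frac{\lambda\tau}\varepsilon+\frac{\lambda w}{\sqrt\varepsilon}\lesssim\sqrt\eta.$$

*Type $(\ast)$.* Let $N\to\infty$, adjusting $\beta v$ to keep the gain equal to $g$. Let $\Lambda$ be the convolution of $[1-|t|]^+$ with itself on the line. Let $\Pi$ be the probability density on $[-2w,2w]$ proportional to $\Lambda(t/w)e^{-u[t]}$, where $[t]\in[0,P)$ is the residue of $t$ and $u=q/P$.

The Riemann sums $N^{-1}\sum_js_j(t)s_j(r)$ converge uniformly to $\Lambda(|t-r|/w)$. The gain is continuous under uniform convergence of kernels, and convolution with $\Pi$ has gain 1. Hence $Q(t,r)\to g\Pi(t-r)$ uniformly.

The limit of $JQ$ has supremum norm $g<1$, so $G=(1-JQ)^{-1}J$ converges in that norm. Thus, uniformly,
$$x\to1,\qquad X\to\frac{\varepsilon f}{\varepsilon+\Gamma},\qquad\text{where }\Gamma=i\lambda\tau+g\int_{-2w}^{2w}\Pi(t)(1-e^{-i\lambda t})\,dt.$$
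We have $\Pi\gtrsim1/w$ on $[0,w]$. For $0<t\le2w$,
$$\Pi(-t)=e^{-u(P-2t)}\Pi(t)\le e^{-q/2}\Pi(t).$$
Since $\lambda w\le1$, it follows that $\operatorname{Re}\Gamma\gtrsim\lambda^2w^2$ and $\operatorname{Im}\Gamma\gtrsim\lambda(\tau+qw)$.

As $\lambda\ell\ge\frac12$, either $\lambda w\ge\sqrt\varepsilon/4$ or $\lambda(\tau+qw)\ge\varepsilon/4$. In both cases $|\Gamma|\gtrsim\varepsilon$. Therefore $\eta\to|\Gamma|/|\varepsilon+\Gamma|\gtrsim1$, which completes the proof. ∎

## 7. Strength of recall and loss of temporal order

In a regular avalanche of type $(\ast\ast)$ under constant intensity, learned signals supply the fraction $1-\varepsilon$ of the practiced response. Strong recall thus calls for small $\varepsilon$. Theorems 2 and 3 give its cost in accuracy.

In the range of Theorem 3(B), all patterns with modulus $\omega(r)=r$ are learned with error $O(\eta)$ if and only if
$$\tau=O(\eta\varepsilon)\qquad\text{and}\qquad w=O(\eta\sqrt\varepsilon).$$
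The number of sources needed therefore has order $P/(\eta\sqrt\varepsilon)$. Theorem 1 alone would have called for order $P/(\eta\varepsilon)$.

The condition $g<1$ cannot be dropped from Theorem 2. Once it fails, such an avalanche retains only one spatial pattern.

**PROPOSITION 1.** *Let a regular avalanche of type $(\ast\ast)$ have $g\ge1$. Let $I>0$ be constant, and let $\theta$ have period $P$. Then for each $i$, the functions $X_i,y_{1i},\dots,y_{mi}$ converge to a common constant.*

*Proof:* Let $\Phi$ be the period map of the homogeneous system. Each source exchanges signals with the border in every period, so $\Phi^2$ has positive entries. The constant vector $(1,v/u,\dots,v/u)$ is a subsolution, so the Perron root $r$ of $\Phi$ is at least 1.

Write $\mathbf v_i=(x_i,z_{1i},\dots,z_{mi})$. Then
$$\mathbf v_i(lP)=\Phi^l\mathbf v_i(0)+\sum_{s<l}\Phi^s\mathbf f_i,$$
where $\mathbf f_i\ge0$ and $\sum_i\mathbf f_i\ne0$. Divide by $\sum_{s<l}r^s$, which tends to infinity. By the Perron–Frobenius theorem, the quotient converges to $\gamma_i$ times the positive Perron vector, with $\gamma_i\ge0$ and $\sum_i\gamma_i>0$.

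On this scale the input received during one further period is negligible. Hence $X_i(t)$ and all $y_{ji}(t)$ converge to $\gamma_i/\sum_{i'}\gamma_{i'}$. ∎
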